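# Four Rates for Two Matrices, Infinitely Many for Three: Nash Equilibrium Regret with Evolving Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Online Matrix Games problem, two players face a sequence of zero-sum games and jointly try to keep their total payoff near the value of the summed game. The difference, called the Nash Equilibrium (NE) regret, can always be held to $\tilde O(\sqrt T)$. We ask how far this can be improved when the payoff matrices come from a known finite family. For two matrices of any size, we prove that the minimax NE regret is bounded, $\Theta(\ln\ln T)$, $\Theta(\ln T)$ or $\Theta(\sqrt T)$. We give a criterion that identifies the rate, and show that all four rates occur in games of size at most $3\times2$. For three matrices there is no finite list of rates: for every rational $\beta\in(0,1/2)$ we construct three matrices whose minimax NE regret is $\Theta(T^\beta)$.

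## 1 Introduction

We study zero-sum games whose payoffs switch adversarially among a few known regimes. Rivera Cardoso, Abernethy, Wang and Xu [1] showed that, however the payoffs evolve, the players can match the value of the cumulative game up to $\tilde O(\sqrt T)$. The order $\sqrt T$ is unavoidable over all payoff sequences, because a game with one column is a problem of prediction with expert advice. That lower bound makes no use of the second player, and it says nothing about a given family of games.

For a single decision maker with finitely many actions and outcomes, the full-information minimax regret is either zero or $\Theta(\sqrt T)$ [7, 8]. We show that the second player changes this picture. The value of a game is a piecewise rational function of its payoffs, and its singularities produce new rates.

Section 1.1 defines the problem, Section 1.2 states the results, and Section 1.3 discusses earlier work.

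### 1.1 Problem Formulation: Online Matrix Games over a Finite Family

Let $\mathcal A\subset[-1,1]^{d_1\times d_2}$ be finite. In round $t$ the players choose mixed strategies $x_t,y_t$. A matrix $A_t\in\mathcal A$ is then revealed, and Player 1 pays $x_t^\top A_ty_t$ to Player 2. With $\operatorname{val}(M)=\min_x\max_y x^\top My$, put
$$W_t=\sum_{i\le t}x_i^\top A_iy_i,\qquad V_t=\operatorname{val}\Big(\sum_{i\le t}A_i\Big),\qquad D_t=W_t-V_t .$$
As in the full-information setting of [1], one deterministic algorithm chooses both strategies. It knows $\mathcal A$ and $T$. The *minimax NE regret* of the family is
$$R_T(\mathcal A)=\inf_{\text{algorithms}}\ \max_{A_1,\dots,A_T\in\mathcal A}\ \max_{t\le T}|D_t| .$$
The maximum over $t$ lets the adversary stop early. Equivalently, $R_T(\mathcal A)$ is the minimax value of the terminal regret $|D_T|$ of [1] when the adversary may also play the zero matrix.

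### 1.2 Main Contributions

- First, we classify all families of two matrices, with no nondegeneracy assumption (Theorem 1). The regret is $O(1)$, $\Theta(\ln\ln T)$, $\Theta(\ln T)$ or $\Theta(\sqrt T)$. In particular, whenever $\sqrt T$ can be improved at all, it can be improved to $\ln T$.
- Second, we give small examples of all four rates (Section 3.2).
- Third, we show that three matrices with entries in $\{0,\pm\frac12,\pm1\}$ realize every rational exponent in $(0,1/2)$ (Theorem 2). This lower bound also holds for randomized algorithms.

### 1.3 Related Work

The closest works are [1] and its companion [2]. The latter proves logarithmic regret for strongly convex-concave payoffs, an assumption that excludes matrix games. Zhang et al. [3] and Vyas and Bullins [4] study the conflict between NE regret and individual regret, and propose other performance measures. Instance-dependent polylogarithmic bounds are known for a different quantity, the shortfall of one player from the value of a fixed game observed with noise [5, 6]. We know of no earlier classification of NE regret by payoff family.

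Our question is modeled on the classification of partial monitoring, obtained for two outcomes in [7] and in general in [8]. The rates there are $0$, $T^{1/2}$, $T^{2/3}$ and $T$. Lattimore [9] obtains every exponent in $[1/2,1]$ using infinitely many outcomes, and the exponent $4/7$ in a finite game under Rustichini's regret. Fast and slow rates have also been studied in approachability [10] and in repeated games with incomplete information [11].

We borrow several tools: random-walk potentials in the style of Cover [12], regularized follow-the-leader [13], and the exponential transform familiar from mixability [14]. Restarting an algorithm when an empirical frequency leaves an interval also appears in [7]. Combining games to realize a prescribed rational value function is the theme of [15], where entries may be polynomial in a parameter. Our entries must be linear and must obey a sign constraint.

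## 2 Preliminaries

### 2.1 Notation

We write $v_+=\max\{v,0\}$. Constants $c,C>0$, and those hidden in asymptotic notation, may depend on $\mathcal A$ but not on $T$, which is assumed large. Second derivatives of nonsmooth functions are understood as measures.

### 2.2 Semialgebraic Functions

We use the following standard facts [17]. A continuous semialgebraic function $f$ of one variable is $C^2$ outside a finite set. If $f(0)=0$, then as $r\downarrow0$ either $f$ vanishes identically, or $f(r)\sim cr^\gamma$ and $f'(r)\sim c\gamma r^{\gamma-1}$ for some $c\ne0$ and $\gamma>0$.

### 2.3 One-Sided Regret

Let $R_T^+(\mathcal A)$ be the least $R$ with the following property. After every prefix $A_1,\dots,A_{t_0}$, some strategy guarantees $D_t-D_{t_0}\le R$ for all $t_0\le t\le T$. Let $\mathcal A^*=\{-A^\top:A\in\mathcal A\}$. Passing to $\mathcal A^*$ exchanges the players and negates $D_t$.

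**Lemma 1.** *Let $R=\max\{R_T^+(\mathcal A),R_T^+(\mathcal A^*)\}$. Then $R/2\le R_T(\mathcal A)\le R+2$.*

All omitted proofs are in the Appendix.

## 3 Online Matrix Games: Two Payoff Matrices

### 3.1 The Classification

Write $\mathcal A=\{A(1),A(-1)\}$, where $A(q)=P+qB$. Let $A_t=A(z_t)$, $k_t=z_1+\dots+z_t$ and $q_t=k_t/t$. Two 1-Lipschitz semialgebraic functions govern the problem:
$$u(q)=\operatorname{val}A(q)\quad(|q|\le1),$$
$$H(s)=\min_{x,y}\max_{z=\pm1}\{x^\top A(z)y-sz\}=\min_{x,y}\{x^\top Py+|x^\top By-s|\}.$$
The first gives the benchmark, $V_t=t\,u(q_t)$. The second describes what the players can do in one round. To *play the slope $s$* is to play a pair attaining $H(s)$, which makes the payoff at most $H(s)+sz$.

For $|\theta|<1$ let $K_\theta=\{s:u'(\theta+)\le s\le u'(\theta-)\}$. This set has nonempty interior exactly when $u$ has a concave kink at $\theta$. Define the *slack*
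$$\sigma_\theta(s)=u(\theta)-s\theta-H(s).$$
It measures how far the players can stay below the line of slope $s$ through $(\theta,u(\theta))$.

A *tight tangent* is a pair $(\theta,s)$ with $|\theta|<1$, $s\in K_\theta$ and $\sigma_\theta(s)=0$. Its *profile* is $\tau(r)=\sigma_\theta(s-r)$ for $r\ge0$. The slope of $\tau$ never exceeds $1+\theta$. A tight tangent has

- **type I** if $s\in\operatorname{int}K_\theta$ and $\tau(r)=0$ for all small $r$;
- **type II** if either (a) $s\in\operatorname{int}K_\theta$ and $\tau'(0+)<1+\theta$, or (b) $s>u'(\theta+)$ and $\tau(r)=O(r^2)$;
- **type III** if $s=u'(\theta+)$, $u''(\theta+)<0$, $\tau(r)=O(r^2)$, and $u(q)\le u(\theta)+s(q-\theta)$ for all $q$ near $\theta$.

The family has a given type if $(P,B)$ or its *mirror* $(P,-B)$ has a tight tangent of that type. Define $\rho=\rho_T(\mathcal A)$ by the first case that applies:
$$\rho=\begin{cases}\sqrt T&\text{if $\mathcal A$ has type I},\\ \ln T&\text{if $\mathcal A$ has type II},\\ \ln\ln T&\text{if $\mathcal A$ has type III},\\ 1&\text{otherwise.}\end{cases}$$

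**Theorem 1.** *For every family $\mathcal A$ of two matrices,*
$$1+R_T(\mathcal A)=\Theta\big(\max\{\rho_T(\mathcal A),\rho_T(\mathcal A^*)\}\big).$$

### 3.2 All Four Rates Occur

**Rate $\sqrt T$.** Let $A(z)=(z,-z)^\top$. Then $u(q)=-|q|$, and $\sigma_0$ vanishes on $K_0=[-1,1]$. The family has type I.

**Bounded regret.** Add a dominated column to get $A(z)=\begin{pmatrix}z&-1\\-z&-1\end{pmatrix}$. The function $u$ is unchanged, but now $\sigma_0(s)\ge1-|s|$. Neither $\mathcal A$ nor $\mathcal A^*$ has any of the three types.

**Rate $\ln T$.** Up to a factor $1/3$, let $A(z)=\begin{pmatrix}0&-z\\-z&-2z-1\end{pmatrix}$. If $x,y$ are the probabilities of the second actions, the payoff is $-xy-z(x+y)$. Hence $u(q)=q^2$ for $q\le0$ and $u(q)=-q$ for $q\ge0$, so $K_0=[-1,0]$. For $0\le r\le1$,
$$\sigma_0(-r)=\max_{x,y}\{xy-|x+y-r|\}=r^2/4 .$$
Thus $(0,0)$ has type II. Neither $\mathcal A$ nor $\mathcal A^*$ has type I.

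**Rate $\ln\ln T$.** Let $A(z)=\begin{pmatrix}0&-z\\-z&1\\0&0\end{pmatrix}$. Then $u(q)=-q_+^2/(1+2q_+)$, which is concave and $C^1$. This rules out types I and II for both $\mathcal A$ and $\mathcal A^*$. Since $H=0$ on $[-1,0]$, the tangent $(0,0)$ has type III.

### 3.3 Outline of the Proof

The first lemma collects the properties of $u$ and $H$. Part (d) is the reason that no rate lies strictly between $\ln T$ and $\sqrt T$.

**Lemma 2.**

(a) *The interval $[-1,1]$ splits into finitely many closed pieces. On each, $u$ is a rational function without poles, and $u''$ is positive, negative or zero throughout the interior.*

(b) *$\sigma_\theta(s)\ge0$ whenever $s\in K_\theta$ or $s$ is a one-sided derivative of $u$ at $\theta$.*

(c) *$H$ is concave on a left neighborhood and on a right neighborhood of every point.*

(d) *Suppose $\mathcal A$ does not have type I, and let $(\theta,s)$ be a tight tangent with $s>u'(\theta+)$. Then $\tau(r)\ge cr^2$ for small $r$. If $s\in\operatorname{int}K_\theta$, then $\tau(r)\ge cr$ for small $r$.*

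For the lower bounds, the adversary brings $q_t$ to a tight tangent and then exploits the fluctuations of $k_t-\theta t$.

**Lemma 3.** *A tight tangent of type I, II or III forces $R_T^+(\mathcal A)$ to be $\Omega(\sqrt T)$, $\Omega(\ln T)$ or $\Omega(\ln\ln T)$, respectively.*

For the upper bounds, list the pieces of $u$ and the breakpoints between them in order. Call a piece *concave* if $u''\le0$ on it, and call a breakpoint $\theta$ *concave* if $K_\theta\ne\emptyset$. A *block* is a maximal run of concave items in the list. Its union is a closed interval $I$, possibly a point. The slopes of its pieces, together with the sets $K_\theta$ of its breakpoints, form a compact interval $J$. Put
$$a(s)=\max_{q\in I}\{u(q)-sq\},\qquad \hat u(q)=\min_{s\in J}\{a(s)+sq\},\qquad \sigma=a-H .$$
Then $\hat u=u$ on $I$, and $\sigma\ge0$ on $J$ by Lemma 2(b).

Within a block, the players face a one-dimensional online convex problem with losses $a(s)+sz$, and they receive a discount $\sigma(s)$ in every round. They use the following rule.

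> **Algorithm 1** (Follow the Regularized Tangent)
>
> **Input:** functions $\psi_t$ such that $F_t=ta+\psi_t$ is continuous and convex on $J$.
>
> In round $t+1$:
> 1. For $z=\pm1$, let $s_z$ minimize $F_{t+1}(s)+s(k_t+z)$ over $J$. Write $s_\pm$ for $s_{\pm1}$; then $s_+\le s_-$.
> 2. Play a slope maximizing $e_t=\sigma+\psi_{t+1}-\psi_t$ over $[s_+,s_-]$. Call the maximum $E$.

Let $U_t(k)=\min_{s\in J}\{F_t(s)+sk\}$. The *excess* of round $t+1$ is its payoff minus $U_{t+1}(k_{t+1})-U_t(k_t)$.

**Lemma 4.** *The excess is at most $2(s_--s_+)-E$. If $E+\delta>0$ and*
$$F_{t+1}''\ge\frac4{E+\delta}\quad\text{on }(s_+,s_-),\tag{1}$$
*then the excess is at most $\delta$.*

Strong regularization is therefore needed only near the zeros of $\sigma$. Fitting $\psi_t$ to each kind of zero gives the next lemma.

**Lemma 5.** *There are constants $\epsilon,\mu,C_0,C_1>0$ such that the following holds for every block. Suppose $t_0\ge C_0\rho$ and $\operatorname{dist}(q_{t_0},I)\le2/t_0$. Let $t_*$ be the first later time with $\operatorname{dist}(q_t,I)>\epsilon$. The players can ensure that*
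$$D_t-D_{t_0}\le C_1\rho\quad\text{for }t_0\le t\le\min\{t_*,T\},$$
*and that $D_{t_*}-D_{t_0}\le C_1\rho-\mu t_*$ if $t_*\le T$.*

Leaving a block thus repays the regret incurred in it, so regret does not accumulate across blocks. Together with Lemmas 1 and 3, this yields Theorem 1.

## 4 Online Matrix Games: Three Payoff Matrices

**Theorem 2.** *For every rational $\beta\in(0,1/2)$ there is a family $\mathcal A$ of three matrices, with entries in $\{0,\pm\frac12,\pm1\}$, such that $R_T(\mathcal A)=\Theta(T^\beta)$. Moreover, for every randomized algorithm there are a fixed sequence and a time $t\le T$ with $|\mathbb E D_t|=\Omega(T^\beta)$.*

### 4.1 The Construction

The family is $\frac12\{P+B,\,P-B,\,Q\}$, and we omit the factor $\frac12$ from now on. Suppose $P\pm B$ has been played $n$ times, with signs summing to $k$, and $Q$ has been played $m$ times. Then $t=n+m$, and the cumulative matrix is $nP+kB+mQ$. To specify the family it suffices to give one matrix of linear forms in $(n,k,m)$.

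The building block is the bordering operation
$$\Gamma(M)=\begin{pmatrix}M&\mathbf 0\\ n\mathbf 1^\top&-m\end{pmatrix}.$$

**Lemma 6.** *If $t>0$ and $\operatorname{val}M=-v\le0$, then $\operatorname{val}\Gamma(M)=-\phi(v)$, where $\phi(v)=mv/(t+v)$.*

Choose integers $1\le i<j$ with $i/j=1-2\beta$, and put $\ell=i+j$. Apply $\Gamma$ to the column $(k,-k)^\top$ a total of $i$ times, and to the $1\times1$ matrix $(-m)$ a total of $\ell-1$ times. Let $M$ be the game in which these two games are played simultaneously and their payoffs are added. Its value is $-w$, where
$$w(n,k,m)=\phi^{i}(|k|)+\phi^{\ell-1}(m)$$
and superscripts denote iteration. Finally, with $Me_1$ the first column of $M$, set
$$nP+kB+mQ=\begin{pmatrix}M&Me_1\\ 2t\,\mathbf 1^\top&2k-2m\\ 2t\,\mathbf 1^\top&-2k-2m\end{pmatrix}.$$
An equilibrium of $M$ remains an equilibrium, so the value is still $-w$. The matrices $P\pm B$ and $Q$ have entries in $\{0,\pm1,\pm2\}$, and $P\ge0$ entrywise.

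### 4.2 Outline of the Proof

Suppose the adversary plays $P\pm B$ with fair random signs. Since $P\ge0$, the expected payoff is nonnegative, so any expected increase of $w$ becomes regret.

Let $\lambda=m/t$. Over about $T$ such rounds, the first term of $w$ rises by order $\lambda^i\sqrt T$ and the second falls by order $\lambda^\ell T$. The difference is largest when $\lambda$ is of order $T^{-1/(2j)}$, and it is then of order $T^\beta$. The two added rows and the added column let the players hedge against every other adversary. Their regret is controlled by the following estimate.

**Lemma 7.** *Let $Z$ be a simple random walk started at $0$. For all $n,m\le T$, all $|k|\le n$ and every stopping time $\xi\le T-n$,*
$$\mathbb E\,w(n+\xi,k+Z_\xi,m)-w(n,k,m)\le CT^\beta .$$

## 5 Conclusion

For two payoff matrices, the $\tilde O(\sqrt T)$ guarantee of [1] is either tight up to logarithms or can be improved to exactly one of $\ln T$, $\ln\ln T$ and a constant. With a third matrix, the best possible exponent can be any rational number in $(0,1/2)$. Our classification is for deterministic algorithms with full information. We leave open its randomized and bandit versions, and whether every finite family has a rational exponent.

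## References

[1] A. Rivera Cardoso, J. Abernethy, H. Wang, H. Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019.

[2] A. Rivera Cardoso, H. Wang, H. Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301.

[3] M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. ICML, 2022.

[4] A. Vyas, B. Bullins. Online min-max optimization: from individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.

[5] A. Maiti, K. Jamieson, L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.

[6] Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

[7] A. Antos, G. Bartók, D. Pál, C. Szepesvári. Toward a classification of finite partial-monitoring games. arXiv:1102.2041.

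[8] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[9] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.

[10] S. Mannor, V. Perchet. Approachability, fast and slow. COLT, 2013.

[11] S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. International Journal of Game Theory 1, 1971/72.

[12] T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

[13] S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning, 2012.

[14] V. Vovk. Aggregating strategies. COLT, 1990.

[15] G. Ashkenazi-Golan, E. Solan, A. Zseleva. Characterizing the value functions of polynomial games. Operations Research Letters, 2020.

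[16] L. Shapley, R. Snow. Basic solutions of discrete games. Contributions to the Theory of Games I, 1950.

[17] J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Springer, 1998.

## Appendix A: Omitted Proofs

### Proof of Lemma 1

An algorithm with regret $R'$ satisfies $|D_t-D_{t_0}|\le2R'$ after every prefix. This gives the first inequality.

For the second, note that $|D_{t+1}-D_t|\le2$. Whenever $D$ becomes positive, start the one-sided strategy for $\mathcal A$ from the current prefix. At time $0$, and whenever $D$ becomes nonpositive, start the one for $\mathcal A^*$. Each run begins with $|D|\le2$ and ends when the sign changes. Hence $|D|\le R+2$ throughout. ∎

### Proof of Lemma 2

(a) Add a constant to all entries so that they are positive. By the Shapley–Snow theorem [16], the value is then $1/(\mathbf 1^\top M^{-1}\mathbf 1)$ for some nonsingular square submatrix $M$. So $u$ is a bounded continuous selection from finitely many rational functions. Subdivide at the points where two of them cross and at the isolated zeros of their second derivatives.

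(b) Let $s\in K_\theta$, let $y$ be optimal in $A(\theta)$, and put $g(q)=\min_xx^\top A(q)y$. The function $g$ is concave, $g\le u$, and $g(\theta)=u(\theta)$. Hence $g'(\theta+)\le s\le g'(\theta-)$. By the minimax theorem,
$$H(s)\le\min_x\max_{|q|\le1}\{x^\top A(q)y-sq\}=\max_{|q|\le1}\{g(q)-sq\}=u(\theta)-s\theta .$$
The claim for one-sided derivatives follows by taking limits within a piece.

(c) Suppose $s$ is not an entry of $B$. Take a pair $(x,y)$ attaining $H(s)$ with the smallest total support. We claim that near $s$ the function $H$ has an affine majorant that touches it at $s$.

If $x^\top By\ne s$, use $s'\mapsto x^\top Py+|x^\top By-s'|$. Otherwise the pair is not pure, and by symmetry we may assume that $x$ is not pure. The rows in its support cannot all satisfy $e_i^\top By=s$, because one of them would then attain $H(s)$ by itself. Shifting mass between two rows with different values of $e_i^\top By$ gives the majorant.

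Thus $H''\le0$ outside a finite set, which proves (c).

(d) We first show that if $H$ is differentiable at $s'$ and $q=-H'(s')$, then
$$u(q)\ge H(s')+s'q.\tag{2}$$
Let $y$ belong to a pair attaining $H(s')$. The function $H_y(v)=\min_x\{x^\top Py+|x^\top By-v|\}$ is convex, lies above $H$, and touches $H$ at $s'$. So $-q$ is a subgradient of $H_y$ at $s'$. For every $x$,
$$x^\top Py\ge H_y(x^\top By)\ge H(s')-q(x^\top By-s'),$$
which proves (2).

By (b), $\tau\ge0$ near $0$. It does not vanish identically there, since otherwise $(\theta,s-r)$ would have type I for small $r$. Hence $\tau(r)\sim cr^\gamma$ with $c>0$ and $\gamma\ge1$.

Suppose $\gamma>1$. Apply (2) at $s'=s-r$, where $q=\theta-\tau'(r)$, and use Taylor's formula on the piece to the left of $\theta$:
$$u(\theta)-\tau-(s-r)\tau'\le u(q)\le u(\theta)-u'(\theta-)\tau'+C\tau'^2 .$$
Therefore
$$(u'(\theta-)-s)\tau'+(r\tau'-\tau)\le C\tau'^2 .$$
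Here $\tau'\sim c\gamma r^{\gamma-1}\to0$ and $r\tau'-\tau\sim c(\gamma-1)r^\gamma$. This forces $s=u'(\theta-)$ and $\gamma\le2$. ∎

### Proof of Lemma 3

Let $b_t=k_t-\theta t$. Subtract $tu(\theta)+sb_t$ from both $W_t$ and $V_t$, and call the results $\tilde W_t$ and $\tilde V_t$. Expectations refer to a sign $z$ with mean $\theta$ and variance $\nu=1-\theta^2$.

Given a potential $L_t(b)$ and a state $(t,b)$, put
$$d(z)=L_{t+1}(b+z-\theta)-L_t(b),\qquad r=\tfrac12\big(d(-1)-d(1)\big),$$
so that $d(z)=\mathbb Ed-r(z-\theta)$. Suppose that
$$r\ge0\quad\text{and}\quad\mathbb Ed+\tau(r)\le0.\tag{3}$$
Against any $(x,y)$, some $z$ gives payoff at least $H(s-r)+(s-r)z$. That choice increases $\tilde W$ by at least $-\tau(r)-r(z-\theta)\ge d(z)$.

We always start from a prefix with $|b_{t_0}|\le1$. If (3) holds until the adversary stops, then at the stopping time
$$D_t-D_{t_0}\ge\Delta L-\tilde V_t-O(1),\qquad\text{where }\Delta L=L_t(b_t)-L_{t_0}(b_{t_0}).\tag{4}$$

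**Types I and II(a).** Here $\tilde V_t\le-c|b_t|$ whenever $|b_t|/t$ is small. Start at $t_0=\lfloor T/2\rfloor$, and stop when $|b_t|\ge M$ or $t=T$.

For type I, let $\tau=0$ on $[0,r_0]$. Take
$$M=\sqrt{\nu T}/8,\qquad L_t(b)=\eta\big(\nu t-(b+2M)^2\big)/M,\qquad\eta=\min\{r_0/8,\,c/32\}.$$
Then $\mathbb Ed=0$ and $0\le r\le8\eta$, so (3) holds. At the stopping time, $\Delta L\ge\eta\nu(t-t_0)/M-16\eta M$. If $t=T$, this is at least $16\eta M$. If $|b_t|\ge M$, then $\Delta L-\tilde V_t\ge cM/2$. In both cases (4) is $\Omega(\sqrt T)$.

For type II(a), let $\tau(r)\le\kappa r$ on $[0,r_0]$, with $0\le\kappa<1+\theta$. The quantity $\mathbb Ed+\kappa r$ is the mean of $d(z)$ when $z=1$ has probability $p=(1+\theta-\kappa)/2>0$. Choose $\lambda$ with $pe^{\lambda(1-\theta)}\ge2$, and take
$$M=\frac{\ln T}{4\lambda},\qquad L_t(b)=r_0e^{-\lambda(M+2)}\big(te^{-\lambda M}-e^{\lambda b}\big).$$
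For $|b|<M$ we have $0\le r\le r_0$ and
$$\mathbb Ed+\kappa r\le r_0e^{-\lambda(M+2)}(e^{-\lambda M}-e^{\lambda b})\le0 .$$
At the stopping time, $\Delta L\ge r_0e^{-2\lambda}(t-t_0)/\sqrt T-r_0$. Whether $t=T$ or $|b_t|\ge M$, (4) is $\Omega(\ln T)$.

**Types II(b) and III.** For $v\ge0$ let $\Lambda(v)=\ln\mathbb Ee^{-v(z-\theta)}$. Then
$$\Lambda(v)\ge c\min\{v,v^2\}\quad\text{and}\quad\Lambda(v)\ge(1+\theta)v+\ln\tfrac{1-\theta}2 .$$
Choose $r_0$ such that $\tau(r)\le Cr^2$ on $[0,r_0]$ and $Cr_0\le\min\{c,(1+\theta)/2\}$. Then $\tau(r)\le(1+\theta)(r-r_0/2)$ for $r\ge r_0$. Hence, for a large constant $\lambda$, we have $\tau(r)\le\Lambda(\lambda r)/\lambda$ for all $r\ge0$. It follows that (3) holds whenever $r\ge0$ and $\mathbb Ee^{\lambda d}\le1$.

Consider the random walk $b$ with independent steps $z-\theta$. We stop it with *success* at an upper boundary, and with *failure* at a lower boundary or a deadline. Let $f_t(b)$ be the probability of failure from $(t,b)$. It is nonincreasing in $b$, and $f_t(b)=\mathbb Ef_{t+1}(b+z-\theta)$ before stopping.

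Suppose $f_{t_0}(b_{t_0})\le\pi$. Then $L=\lambda^{-1}\ln(f+\pi)$ satisfies (3), and
$$\Delta L\ge-\lambda^{-1}\ln2\ \text{ at success},\qquad\Delta L\ge\lambda^{-1}\ln\frac1{2\pi}\ \text{ at failure}.\tag{5}$$

For type II(b), start at $t_0=\lfloor T/2\rfloor$. Success is $b\ge\ln T$, and failure occurs after $n=\lfloor\sqrt T\rfloor$ steps. Throughout, $b^2/t=O(1)$, so $\tilde V\le-cb_++O(1)$. By optional stopping, the walk leaves $(-\sqrt n,\ln T)$ in expected time $O(\sqrt n\ln T)$, and it leaves from below with probability $O(\ln T/\sqrt n)$. We may therefore take $\pi=O(T^{-1/4}\ln T)$. Now (4) and (5) give $\Omega(\ln T)$.

For type III, choose $\epsilon>0$ such that $\tilde V\le-cb_+^2/t$ for $|b|\le2\epsilon t$. Start at $t_0=\lceil\sqrt T\rceil$, and let $h=\eta\ln\ln T$ for a small constant $\eta$. Success is $b\ge\sqrt{ht}$. Failure is $b\le-\epsilon t$, or reaching time $T$ without success.

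There are $\Omega(\ln T/\ln\ln T)$ times $t_j=t_0\lceil\ln T\rceil^j\le T$. By the Berry–Esseen theorem, if $\eta$ is small, each of the independent increments $b_{t_j}-b_{t_{j-1}}$ exceeds $2\sqrt{ht_j}$ with probability at least $(\ln T)^{-1/2}$. So one of them does, except with probability $o(1/\ln T)$.

By Hoeffding's inequality, except with probability $o(1/\ln T)$, we also have $b_{t_{j-1}}\ge-\sqrt{ht_j}$ for all $j$, and $b_t>-\epsilon t$ for all $t_0\le t\le T$. Together these events imply success, so we may take $\pi=1/\ln T$. Now (4) and (5) give $\Omega(\ln\ln T)$. ∎

### Proof of Lemma 4

Let $k=k_t$, and let $s$ be the slope played. On $(s_+,s_-)$ the subgradients of $F_{t+1}$ lie in $[-k-1,-k+1]$. Hence
$$F_{t+1}(s)+s(k+z)\le U_{t+1}(k+z)+2(s_--s_+).$$
Since $U_t(k)\le F_t(s)+sk$, we also have
$$U_t(k)+H(s)+sz\le F_{t+1}(s)+s(k+z)-E .$$
This proves the first claim. The measure $F_{t+1}''$ gives $(s_+,s_-)$ mass at most $2$, so (1) implies $2(s_--s_+)\le E+\delta$. ∎

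### Proof of Lemma 5

Outside $I$, the function $\hat u$ continues along the extreme slopes of $J$. By maximality of the block, $u'<\max J$ just to the left of $I$, and $u'>\min J$ just to the right. Choose $\epsilon$ so that these inequalities hold, within a single piece on each side, up to distance $2\epsilon$ from $I$. Then $\hat u\le u$ in that range. Moreover, for some $\mu>0$ we have $\hat u\le u-2\mu$ at distances between $\epsilon$ and $2\epsilon$.

Note that $|q_{t+1}-q_t|\le2/(t+1)$. We take $C_0$ large enough for the estimates below.

**Step 1: the zeros of the slack.** If $J$ is a point, the players play it, and with $\psi_t=0$ no round has positive excess. Otherwise $J$ is a finite union of intervals of two kinds.

- A *flat* interval is a nondegenerate $K_\theta$. On it, $a$ is affine and $\sigma=\sigma_\theta$.
- A *curved* interval is the range of slopes of a strictly concave piece. On it, $a''=1/|u''|\ge c_0$ for a constant $c_0>0$.

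Where two flat intervals meet, $a$ has a corner.

Consider a zero $s_*$ of $\sigma$ with a curved side. After mirroring, this is the left side, and $s_*=u'(\theta+)$ with $u$ strictly concave just to the right of $\theta$. Write
$$\sigma(s_*-r)=\tilde a(r)+\tau(r),\qquad\tilde a(r)=a(s_*-r)-a(s_*)-r\theta,\qquad\tau(r)=\sigma_\theta(s_*-r).$$
For small $r$ we have $\tilde a(r)\ge c_0r^2/2$, and $\tilde a'(0)=0$. Since $\sigma\ge0$, we get $\tau'(0+)\ge0$. By Lemma 2(c), $\tau$ is convex near $0$, so $\tau\ge0$ there.

The side is therefore either *steep*, meaning $\sigma(s_*-r)\ge cr^\gamma$ for some $\gamma<2$, or *quadratic*, meaning $\sigma(s_*-r)=O(r^2)$. On a quadratic side, $u''(\theta+)<0$ and $\tau(r)=O(r^2)$.

Call $\rho\in\{1,\ln\ln T\}$ the *fast* cases and the other two the *slow* cases. In the fast cases there is no tangent of type I or II. So $\sigma$ has finitely many zeros, and those in flat intervals behave as follows.

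- From a zero at an end of a flat interval, $\sigma$ grows into the interval at least like $cr^\gamma$, for some $\gamma<2$.
- At an interior zero $s_*$, the left and right derivatives of $H$ are $1$ and $-1$. By Lemma 2(c) and the Lipschitz bound, $H(s)=H(s_*)-|s-s_*|$ on some interval $[s_*-\epsilon_1,s_*+\epsilon_1]$. We call this interval a *peak*.

Choose the peaks disjoint and inside the interiors of the flat intervals. Let $\hat\sigma$ equal $\min_\pm\sigma(s_*\pm\epsilon_1)>0$ on each peak, and $\sigma$ elsewhere. In the slow cases we use no peaks and put $\hat\sigma=\sigma$.

**Step 2: parameters.** Divide time into epochs $N\le t<2N$, with $N$ a power of two. In the fast cases, fix one $\gamma\in(1,2)$ that works in all the lower bounds $cr^\gamma$ above, and put $\eta=\frac1{2\gamma}-\frac14$. Set

| $\rho$ | $\delta_N$ | $m_N$ |
|---|---|---|
| $\sqrt T$ | $N^{-1/2}$ | $N^{1/2}$ |
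| $\ln T$ | $8/(c_0N)$ | $N^{1/2}$ |
| $\ln\ln T$ or $1$ | $N^{-1-\eta}$ | $N^{1/2-\eta}$ |

In every case, $\sum_N(N\delta_N+m_N^2/N)=O(\rho)$.

We will need to move curvature from one place to another. Let $s_*\in J$ not be interior to a flat interval. Let $\omega$ be a positive measure of mass $O(m_N)$, supported within distance $O(m_N/N)$ of $s_*$. Fix a small constant $\epsilon_0>0$.

If $s_*$ is an end of $J$, let $\omega'$ be a point mass at $s_*$ with the same mass as $\omega$. Otherwise $a''([s_*-r,s_*+r])\ge cr$ for small $r$. So there is a measure $\omega'\le\epsilon_0Na''$ with the same mass as $\omega$, supported within $O(m_N/N)$ of $s_*$. The *correction for $\omega$* is
$$\varphi(s)=\int(s-v)_+\,d(\omega-\omega')(v).$$
It satisfies $\varphi''\ge\omega-\epsilon_0Na''$ in the interior of $J$, and $\|\varphi\|_\infty=O(m_N^2/N)$. It is constant on each side of the neighborhood just described.

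**Step 3: the regularizer.** In epoch $N$, the function $\psi_t$ is the sum of the following terms.

*(i) Flat intervals.* For each flat interval $K$, take the continuous function $g$ that vanishes outside $K$ and satisfies $g''=4/(\hat\sigma+\delta_N)$ inside $K$, with an additional atom of mass $3$ at the center of each peak. By Lemma 2(d) and Step 1, the mass of $g''$ inside $K$ is $O(m_N)$. So $g''$ has negative atoms of size $O(m_N)$ at the ends of $K$. Add the corrections that cancel them.

The Green function of $K$ satisfies $0\le G(s,v)\le\operatorname{dist}(v,\partial K)$, and the density of $g''$ increases from each epoch to the next. Hence both $\|g\|_\infty$ and the sum of its changes in sup norm between epochs are at most
$$O(1)+\int_K\frac{4\operatorname{dist}(v,\partial K)}{\hat\sigma(v)+\delta_T}\,dv=O(\rho).$$
For $\rho=\sqrt T$ the last estimate is immediate. For $\rho=\ln T$ it follows from Lemma 2(d). In the fast cases it holds because $r^{1-\gamma}$ is integrable at $0$.

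*(ii) Steep sides, in the fast cases.* The part of a steep side where $\sigma<8/(c_0N)$ lies within $O(N^{-1/\gamma})$ of the zero. Add the correction for the measure with density $4/\delta_N$ on that part. Its mass is $O(N^{1+\eta-1/\gamma})=O(m_N)$.

*(iii) Quadratic sides, when $\rho=\ln\ln T$.* Add $\Psi(r\sqrt t)$, where $r$ is the distance from the zero on that side and $r=0$ on the other side. The $C^1$ function $\Psi$ is defined by $\Psi(0)=0$, $\Psi'(0)=\sqrt\rho$ and
$$\Psi''(v)=\frac8{\sqrt\rho\,v+1/\ln T}\qquad(0\le v\le\sqrt\rho).$$
After that, $\Psi''=-\epsilon_0c_0$ until $\Psi'$ reaches $0$, and then $\Psi$ is constant. We have
$$\Psi'(\sqrt\rho)=\sqrt\rho+8\rho^{-1/2}\ln(1+\rho\ln T)=O(\sqrt\rho).$$
So $\Psi$ is nondecreasing, bounded by $O(\rho)$, and constant beyond $O(\sqrt\rho)$. Since $t\ge C_0\rho$, this term varies only on the curved side in question.

*(iv) Quadratic sides, when $\rho=1$.* This term is defined in Step 5.

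For small $\epsilon_0$, terms (i)–(iii) remove at most $Na''/2$ from the curvature of $ta$. Thus $F_t$ is convex. It satisfies $F_t''\ge c_0N/2$ on curved intervals, and $F_t''\ge4/(\hat\sigma+\delta_N)$ inside flat intervals. Within an epoch these terms are nondecreasing in $t$, so $e_t\ge\sigma$. Changing the regularizer between epochs shifts $U$ by $O(\rho)$ in total.

**Step 4: the excess.** We check (1) with $\delta=\delta_N+\frac1{2(t+1)\ln T}$. These allowances sum to $O(\rho)$.

On curved intervals, (1) holds wherever $\sigma+\delta\ge8/(c_0N)$. In the slow cases this covers every point. In the fast cases it covers all points except those near a zero, and term (ii) covers the rest of each steep side.

On a quadratic side with term (iii), let $v=r\sqrt{t+1}$. If $v\ge\sqrt\rho$, then $\sigma\ge c_0r^2/2\ge8/(c_0N)$ for large $T$. If $v<\sqrt\rho$, then
$$e_t\ge\sqrt\rho\,r(\sqrt{t+1}-\sqrt t)\ge\frac{\sqrt\rho\,v}{2(t+1)},$$
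and so $F_{t+1}''\ge(t+1)\Psi''(v)\ge4/(e_t+\delta)$.

Now consider flat intervals. If $[s_+,s_-]$ is not contained in a peak, it contains an endpoint of each peak that it meets. Then $E\ge\hat\sigma$ on its flat parts, and (1) holds.

If $[s_+,s_-]$ is contained in a peak, we modify Algorithm 1. The atom of mass $3$ forces $s_+$ and $s_-$ to lie weakly on the same side of the center. Play the one farther from the center. For both signs $z$, the quantity $H(s)+sz$ does not increase as $s$ moves away from the center. So the payoff is at most
$$H(s_z)+s_zz\le a(s_z)+s_zz\le U_{t+1}(k_t+z)-U_t(k_t),$$
and the excess is at most $0$.

We now sum the excesses. Since $|U_t(k_t)-t\hat u(q_t)|\le\|\psi_t\|_\infty=O(\rho)$ and $t_0\hat u(q_{t_0})=V_{t_0}+O(1)$,
$$D_t-D_{t_0}\le O(\rho)-t\,\big(u(q_t)-\hat u(q_t)\big).\tag{6}$$
This proves the lemma, except when $\rho=1$ and there is a quadratic side.

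**Step 5: quadratic sides when $\rho=1$.** Use the notation of Step 1. Since there is no tangent of type III, one of the following holds:

- $\theta=-1$;
- $u'(\theta-)<s_*$;
- $u'(\theta-)=s_*$, and the piece to the left of $\theta$ is strictly convex.

In each case $\theta=\min I$ and $s_*=\max J$. We treat this end of the block. The other end is its mirror, and the two treatments do not interact because $I$ and $J$ are nondegenerate.

Put $Y=16/c_0$, and let term (iv) be $(Y-t\tilde a(r))_+$. Define $r_t$ by $t\tilde a(r_t)=Y$. Then $r_t$ is decreasing and $r_t=O(t^{-1/2})$. Near $s_*$ the other terms of $\psi_t$ add up to a constant $\kappa$ that depends only on the epoch. With $b=k-\theta t$ and $s=s_*-r$, we have near $s_*$
$$F_t(s)+sk=\max\{t\tilde a(r),Y\}+tu(\theta)+sb+\kappa .\tag{7}$$
In particular, $F_t$ is still convex.

*While $b_t\ge3$, play as in Step 4.* Then $b_{t+1}>0$, so (7) gives $s_\pm\le s_*-r_{t+1}$.

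If $s_+\ge s_*-r_t$, then $e_t\ge\tau\ge0$ on $[s_+,s_-]$. By Lemma 4 the excess is at most $2(r_t-r_{t+1})$, and these amounts sum to $O(1)$.

Otherwise $[s_+,s_-]$ either contains $s_*-r_t$ or lies to its left. At points near $s_*$ with $r\ge r_t$, we have $e_t=\sigma\ge Y/t\ge8/(c_0N)$. So (1) holds as before.

*When $b_{t_1}<3$ at some time $t_1$, pause.* Play the fixed slope $s=s_*-r_{t_1}$ until the first time $t_2$ with $b_{t_2}\ge3$. Then $b_{t_2}<5$, while $t_2\tilde a'(r_{t_2})\ge Y/r_{t_2}\ge5$. So at time $t_2$ the minimum in (7) is attained at $r=r_{t_2}$. Using $H(s)\le u(\theta)-s\theta$ and $r_{t_1}\ge r_{t_2}$,
$$U_{t_1}(k_{t_1})+W_{t_2}-W_{t_1}\le Y+t_2u(\theta)+sb_{t_2}+\kappa\le U_{t_2}(k_{t_2}).$$
This holds up to changes of $\kappa$, which were already charged between epochs. A completed pause therefore has no excess, and (6) holds at all times not strictly inside a pause.

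It remains to consider a time $t$ inside a pause. Since $|b_{t_1}|\le3$ and $\tau(r_{t_1})=O(1/t_1)$,
$$t_1H(s)+sk_{t_1}=t_1u(\theta)+sb_{t_1}-t_1\tau(r_{t_1})=V_{t_1}+O(1).$$
Hence
$$D_t-D_{t_1}\le t\,\big[H(s)+sq_t-u(q_t)\big]+O(1).\tag{8}$$
If $q_t\ge\theta$, then $0\le b_t<3$, and the right side is at most $O(1)$.

If $\theta-2\epsilon\le q_t<\theta$, the bracket is nonpositive. When $u'(\theta-)<s_*$, this is because $u'\le s$ on that interval, so $u(q_t)\ge u(\theta)+s(q_t-\theta)\ge H(s)+sq_t$. In the remaining case, $s$ is the slope of a tangent to the convex piece on the left of $\theta$. By Lemma 2(b), the line $H(s)+sq$ lies below that tangent, and hence below $u$.

Finally, if $t_*$ occurs inside the pause, then
$$H(s)+sq_{t_*}\le\hat u(q_{t_*})+2\epsilon r_{t_1}\le u(q_{t_*})-\mu .$$
Combining (8) with (6) at time $t_1$ completes the proof. ∎

### Proof of Theorem 1

By Lemmas 1 and 3, it suffices to show that $R_T^+(\mathcal A)=O(\rho)$ for every family of two matrices. From any prefix, play arbitrarily until $t\ge\max\{C_0,C_1/\mu\}\rho$. This raises $D$ by $O(\rho)$. Then proceed in phases.

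If $q_t$ is within $2/t$ of a block, use Lemma 5 until time $t_*$. Such a phase raises $D$ by at most $C_1\rho$ at any moment, and by at most $0$ once it is complete.

Otherwise $q_t$ lies in a component of the complement of the blocks, and $u$ is convex on that component. Play the slope of a tangent to $u$ at the current point, and keep it until $q_t$ comes within $2/t$ of a block. The frequency $q_t$ cannot leave the component before this happens. By Lemma 2(b), each payoff is at most the value of the tangent line at $z$. The line lies below $u$ on the component, so $D$ never exceeds its value at the start of the phase.

Hence $D$ never rises by more than $O(\rho)$. ∎

### Proof of Lemma 6

Player 1 uses an optimal strategy for $M$ with probability $t/(t+v)$, and the last row otherwise. Every column then pays at most $-mv/(t+v)$. Player 2 uses an optimal strategy for $M$ with probability $m/(t+v)$, and the last column otherwise. Every row then pays at least $-mv/(t+v)$. ∎

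### Proof of Lemma 7

If $m=0$ then $w=0$, so assume $m\ge1$. With $\lambda=m/t$, induction gives
$$\phi^i(v)=\frac{\lambda^iv}{1+(v/t)(1+\lambda+\dots+\lambda^{i-1})},\qquad\phi^{\ell-1}(m)=\frac m{p(t/m)},\tag{9}$$
where $p(x)=1+x+\dots+x^{\ell-1}$.

The first function is increasing and concave in $v\ge0$, and decreasing in $t$. So one fair step increases $\phi^i(|k|)$ by at most $\lambda^i\mathbf 1\{k=0\}$ in expectation. The derivative of the second function in $t$ is $-p'(t/m)/p(t/m)^2\le-\ell^{-2}\lambda^\ell$.

Consider the steps taken before $\xi$ from times $t\in[N,2N)$, and let $h\le N$ be their expected number. The expected number of them that start at $k=0$ equals the expected increase of $|k|$ over these steps. This is at most $\sqrt h$, because the sum of the steps has second moment $h$. With $\bar\lambda=m/N$, these steps contribute at most
$$\bar\lambda^i\sqrt h-c\,\bar\lambda^{i+j}h .$$
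This is positive only if $\bar\lambda^j<1/(c\sqrt h)$. In that case it is at most $c^{-i/j}h^{1/2-i/(2j)}=O(N^\beta)$. Summing over the powers of two $N\le2T$ proves the lemma. ∎

### Proof of Theorem 2

*Lower bound.* Let $m=\lceil\epsilon T^{1-1/(2j)}\rceil$ for a small constant $\epsilon>0$. The adversary plays $Q$ for $m$ rounds. It then alternates $P+B$ and $P-B$ until a time $t_0\in(T/2-2,\,T/2]$ at which $k=0$. From then until time $T$ it plays $P\pm B$ with independent fair signs.

Since $P\ge0$, every algorithm, randomized or not, has $\mathbb E[W_T-W_{t_0}]\ge0$. By (9), with constants independent of $\epsilon$,
$$V_{t_0}\ge-t_0(m/t_0)^\ell\ge-C\epsilon^\ell T^\beta,\qquad\mathbb EV_T\le-\frac{(m/T)^i}{i+1}\,\mathbb E|k_T|\le-c\,\epsilon^iT^\beta .$$
As $\ell>i$, a small $\epsilon$ gives $\mathbb E[D_T-D_{t_0}]=\Omega(T^\beta)$. Some fixed sign sequence does at least as well as the average. For that sequence, $|\mathbb ED_t|=\Omega(T^\beta)$ at $t=t_0$ or at $t=T$.

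*Upper bound.* An added row played against an old column pays $2$ in every round, while $V$ rises by at most $2$. Hence $R_T^+(\mathcal A^*)=0$.

For the other side, define for $n,m\le T$
$$U(n,k,m)=\min_{\xi\le T-n}\mathbb E\big[-w(n+\xi,k+Z_\xi,m)\big],$$
where $\xi$ ranges over stopping times. Then $U\le V$, and $V-U\le CT^\beta$ by Lemma 7.

For $n+m<T$, put $U_\pm=U(n+1,k\pm1,m)$. Taking one step and then stopping optimally shows that $U\le(U_++U_-)/2$. The value of a game is 1-Lipschitz in the entrywise maximum norm, and this passes to $U$:
$$|U_+-U_-|\le4,\qquad U(n,k,m+1)\ge U(n,k,m)-2 .$$

Player 2 plays the added column. Player 1 mixes the two added rows so that the payoff under $P\pm B$ is $\pm(U_+-U_-)/2$. The payoff under $Q$ is then $-2$. In all three cases the payoff is at most the increase of $U$. Therefore, from any prefix,
$$W_t-W_{t_0}\le U_t-U_{t_0}\le V_t-V_{t_0}+CT^\beta ,$$
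where $U_t$ is the value of $U$ at time $t$. So $R_T^+(\mathcal A)=O(T^\beta)$, and Lemma 1 completes the proof. ∎
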